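# WHY GIBBS POLICY GRADIENTS CANNOT STALL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A policy gradient learns at a state only in proportion to how often that state is visited, and this frequency may tend to zero. Nevertheless, for the Gibbs table-lookup policy, a convergent gradient flow has a globally optimal limit. We prove this from one identity for the negative exponential of a parameter. The identity shows both that no positive advantage survives and that visitation spreads along every transition. The same argument gives convergence for discounted gradient ascent with any constant step size and any starting distribution.

## 1. Introduction

Policy gradient methods use the current policy to decide where learning takes place. Consider a chain of states in which the agent is learning to move left. The states on the right are visited less and less often, so learning there slows down, and one may fear that it stops before a better policy is found. A similar danger exists within a single state: the parameter of a good action can increase forever while its probability tends to zero.

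The manuscript *Incremental Reinforcement Learning* [1, Theorem 7.1] asserts that neither danger leads to a sub-optimal limit. If the gradient flow of the average reward converges in policy space, then its limit is globally optimal, even when some stationary probabilities vanish. This is the one result in [1] with a substantial proof, and we take it as the main theorem. The argument given there is a sketch. It infers a positive limiting probability from an increasing parameter. It also relies on a path containing only one action of vanishing probability, which need not exist in a chain like the one above.

The closest complete proof we know is that of Agarwal, Kakade, Lee and Mahajan [2, Theorem 5.1 and Appendix C.1], for discounted rewards and small steps. Over about ten lemmas, it sorts the actions by the sign of their limiting advantage, determines which parameters diverge, subdivides the actions of zero advantage, and compares the resulting groups. It assumes a strictly positive starting distribution, which removes the first danger, and [2] leaves open whether this assumption is needed. Liu, Li and Wei [3] extend that proof to large steps, and the rates of [4] build on its conclusion. Walton [5] gives a short argument for a single state and a uniform initial policy.

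Our proof neither sorts the actions nor compares their probabilities. In the coordinates $e^{-\theta_{sa}}$, each action moves at a rate equal to its advantage times a weight *common to all actions at that state*. It then suffices to show that this weight has infinite integral.

Several ingredients have appeared before. Lattimore [6, proof of Lemma 2] uses $e^{-\theta}$ to bound the parameters from below in a stochastic bandit. Conservation of the sum of the parameters is used in [2], and the idea of passing a divergent integral along transitions is in [1]. For sampled gradients, Mei et al. [7] show that an action tried finitely often has a bounded parameter. Robertson et al. [8] show that every action is tried infinitely often, and prove convergence in finite-horizon problems. Lemma 3.1(ii) is a deterministic analogue of their exploration property. Our contribution is to obtain both exploration and optimality from the common weight.

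- In section 2, we fix the setting and derive the standard identities.
- In section 3, we prove the main theorem.
- In section 4, we apply the argument to the setting of [2] and remove the assumption on the starting distribution.
- In the appendix, we comment on the advantage bound in section 5 of [1].

## 2. Preliminaries

Consider a Markov decision process with a finite state set $S$, finitely many actions, rewards $R(s,a)\in[0,R_{max}]$ and transition probabilities $p^a_{ss'}$. A policy $\pi(a|s)$ induces a transition matrix $P_\pi$ and a reward vector $R_\pi$. As in [1], we assume that *every policy has a well-defined, that is unique, stationary distribution* $d_\pi$. Entries of $d_\pi$ may be zero.

The average reward is $\eta(\pi)\equiv\sum_{s,a}d_\pi(s)\pi(a|s)R(s,a)$. The value function $J_\pi$ solves $(I-P_\pi)J_\pi=R_\pi-\eta(\pi)\mathbf 1$, which determines it up to an additive constant. The advantage is
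$$A_\pi(s,a)\equiv R(s,a)-\eta(\pi)+\sum_{s'}p^a_{ss'}J_\pi(s')-J_\pi(s).$$

These quantities are smooth on the whole compact set of policies. Indeed, let $u$ be the uniform row vector and put $M=I-P_\pi+\mathbf 1u$. If $xM=0$, then $x\mathbf 1=0$ and $xP_\pi=x$, so $x$ is a multiple of $d_\pi$ with zero sum. Thus $M$ is invertible, $d_\pi=uM^{-1}$, and we may take $J_\pi=M^{-1}R_\pi$. In particular, $|A_\pi(s,a)|\le B$ for a constant $B$.

The definitions give
$$\sum_a\pi(a|s)A_\pi(s,a)=0, \tag{2.1}$$
$$d_\pi(s')=\sum_{s,a}d_\pi(s)\pi(a|s)p^a_{ss'}. \tag{2.2}$$
Average the definition of $A_\pi$ against $d_{\pi'}(s)\pi'(a|s)$. The two $J_\pi$ terms cancel by (2.2), leaving the familiar performance difference identity (see [9] for the discounted form):
$$\eta(\pi')-\eta(\pi)=\sum_{s,a}d_{\pi'}(s)\pi'(a|s)A_\pi(s,a). \tag{2.3}$$

The Gibbs table-lookup policy is $\pi(a|s)=e^{\theta_{sa}}/\sum_be^{\theta_{sb}}$. Differentiating (2.3) in the parameters of $\pi'$ at $\pi'=\pi$, and using (2.1), gives the usual policy gradient [10]:
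$$\frac{\partial\eta}{\partial\theta_{sa}}=d_\pi(s)\pi(a|s)A_\pi(s,a). \tag{2.4}$$

We follow the flow $\dot\theta=\nabla\eta$ from an arbitrary finite $\theta(0)$. It exists for all time, since the gradient is smooth and bounded. We write $\pi_t$, $d_t$, $J_t$ and $A_t$ for the quantities at time $t$. Integrals without limits are over $[0,\infty)$.

## 3. Can Learning Stop Too Early?

What matters at a state is its total visitation. Call $s$ *persistent* if $\int d_t(s)\,dt=\infty$. This allows $d_t(s)\to0$.

**Lemma 3.1.** *Suppose that $A_t\to A_\infty$ and that $s$ is persistent. Then for every action $a$,*

*(i) $A_\infty(s,a)\le0$, and*

*(ii) $\int d_t(s)\pi_t(a|s)\,dt=\infty$.*

*Proof.* Write $\theta_a$ for $\theta_{sa}$, and set
$$Z_t=\sum_be^{\theta_b(t)},\qquad w_t=\frac{d_t(s)}{Z_t}\ge0.$$
Then $d_t(s)\pi_t(a|s)=w_te^{\theta_a}$, and the flow is $\dot\theta_a=w_te^{\theta_a}A_t(s,a)$. Multiplying by $e^{-\theta_a}$ and integrating,
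$$e^{-\theta_a(\tau)}=e^{-\theta_a(0)}-\int_0^\tau w_tA_t(s,a)\,dt. \tag{3.1}$$

We claim that $\int w_t\,dt=\infty$. Otherwise the right side of (3.1) is bounded, so every $\theta_a$ is bounded below. By (2.1), $\sum_a\theta_a$ is constant, so every $\theta_a$ is also bounded above. Then $Z_t$ is bounded and $\int d_t(s)\,dt=\int Z_tw_t\,dt<\infty$, contradicting persistence.

(i) If $A_\infty(s,a)>0$, the claim sends the right side of (3.1) to $-\infty$. But the left side is positive.

(ii) If $\int w_te^{\theta_a}dt<\infty$, then $|\dot\theta_a|\le Bw_te^{\theta_a}$ is integrable, so $\theta_a$ is bounded. Then $\int w_t\,dt\le(\sup_te^{-\theta_a})\int w_te^{\theta_a}dt<\infty$, contradicting the claim. □

**Theorem 3.2.** *(The limit is optimal; Theorem 7.1 of [1]) If $\pi_t\to\pi_\infty$, then $\eta(\pi_\infty)\ge\eta(\pi)$ for every policy $\pi$.*

*Proof.* By continuity $A_t\to A_{\pi_\infty}$, so the lemma applies. The set $U$ of persistent states is nonempty, because $\sum_sd_t(s)=1$. If $s\in U$ and $p^a_{ss'}>0$, then (2.2) gives
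$$d_t(s')\ge p^a_{ss'}\,d_t(s)\pi_t(a|s),$$
so $s'\in U$ by (ii). Thus no action leads out of $U$.

Every policy $\pi$ therefore has a stationary distribution supported on $U$, and by uniqueness it is $d_\pi$. By (2.3) and (i),
$$\eta(\pi)-\eta(\pi_\infty)=\sum_{s\in U}\sum_ad_\pi(s)\pi(a|s)A_{\pi_\infty}(s,a)\le0.\qquad\square$$

Ties between actions and vanishing stationary probabilities need no separate treatment.

The standing assumption of uniqueness cannot simply be dropped. Suppose that the agent can either stay at its starting state for reward $1$ or move to an absorbing state with reward $0$. Every Gibbs policy has average reward $0$, so the flow does not move, although always staying earns $1$.

## 4. What about Discounting and Finite Steps?

We now turn to the setting of [2], where neither ergodicity nor a limiting policy has to be assumed. Fix $0<\gamma<1$ and a starting distribution $m_0$, and redefine
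$$J_\pi=(I-\gamma P_\pi)^{-1}R_\pi,\qquad d_\pi=(1-\gamma)m_0(I-\gamma P_\pi)^{-1},\qquad\eta(\pi)=(1-\gamma)m_0J_\pi,$$
$$A_\pi(s,a)=R(s,a)+\gamma\sum_{s'}p^a_{ss'}J_\pi(s')-J_\pi(s).$$
Both $J_\pi$ and $|A_\pi|$ are bounded by $B=R_{max}/(1-\gamma)$. Equation (2.1) still holds, and (2.2) becomes
$$d_\pi(s')=(1-\gamma)m_0(s')+\gamma\sum_{s,a}d_\pi(s)\pi(a|s)p^a_{ss'}. \tag{4.1}$$
The same averaging and differentiation give (2.3) and (2.4). Let $d^x_\pi$ denote $d_\pi$ when the process starts at the state $x$. For that start, (2.3) reads
$$(1-\gamma)\big(J_{\pi'}(x)-J_\pi(x)\big)=\sum_{s,a}d^x_{\pi'}(s)\pi'(a|s)A_\pi(s,a). \tag{4.2}$$

Let $J^*(x)=\max_\pi J_\pi(x)$. Call a state *reachable* if some policy, started from $m_0$, visits it with positive probability.

**Theorem 4.1.** *(Any starting distribution suffices) Let $\theta$ follow either the gradient flow or the iteration*
$$\theta(t+1)=\theta(t)+\alpha_t\nabla\eta(\pi_t),\qquad0\le\alpha_t\le\bar\alpha<\infty,\qquad\sum_t\alpha_t=\infty.$$
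*Then $J_t(x)\to J^*(x)$ at every reachable state $x$. In particular, $\eta(\pi_t)\to\max_\pi\eta(\pi)$.*

*Proof.* We first show that the advantages converge, using monotonicity of the values as in [2, 3]. For the flow, (2.4) applied to the starts $x$ and $m_0$ gives
$$(1-\gamma)\dot J_t(x)=\sum_{s,a}d^x_t(s)\,d_t(s)\,\pi_t(a|s)^2A_t(s,a)^2\ge0.$$
For the iteration, $\pi_{t+1}(a|s)\propto\pi_t(a|s)e^{c_{sa}A_t(s,a)}$ with $c_{sa}=\alpha_td_t(s)\pi_t(a|s)\ge0$. Since $ye^{cy}\ge y$ for all real $y$ and $c\ge0$, equation (2.1) gives $\sum_a\pi_{t+1}(a|s)A_t(s,a)\ge0$. Hence $J_{t+1}\ge J_t$ by (4.2). In both cases $J_t$ is monotone and bounded, so $A_t$ has a limit $A_\infty$.

For the flow, the proof of Lemma 3.1 applies unchanged. For the iteration, call $s$ persistent if $\sum_t\alpha_td_t(s)=\infty$. Fix such a state and put $w_t=\alpha_td_t(s)/Z_t$. The increment of $\theta_a$ is $w_te^{\theta_a(t)}A_t(s,a)$, which has magnitude at most $\bar\alpha B$. By the mean value theorem,
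$$e^{-\theta_a(\tau)}=e^{-\theta_a(0)}-\sum_{t<\tau}\kappa_{t,a}w_tA_t(s,a),\qquad e^{-\bar\alpha B}\le\kappa_{t,a}\le e^{\bar\alpha B}. \tag{4.3}$$
The three steps of the lemma now repeat.

- If $\sum_tw_t<\infty$, then (4.3) bounds all the $\theta_a$ below, and their constant sum bounds them above. Then $\sum_t\alpha_td_t(s)=\sum_tZ_tw_t<\infty$, a contradiction. So $\sum_tw_t=\infty$.
- The left side of (4.3) is positive, so $A_\infty(s,a)\le0$.
- If $\sum_tw_te^{\theta_a(t)}<\infty$, then $\theta_a$ is bounded, which forces $\sum_tw_t<\infty$. So $\sum_t\alpha_td_t(s)\pi_t(a|s)=\infty$.

In both cases, (4.1) now shows that the persistent states include the support of $m_0$ and are closed under every action. So every reachable state $s$ is persistent and has $A_\infty(s,\cdot)\le0$. If $x$ is reachable, then $d^x_{\pi'}$ is supported on reachable states for every $\pi'$. Taking $\pi=\pi_t$ in (4.2) and letting $t\to\infty$ gives $J_{\pi'}(x)\le\lim_tJ_t(x)$. □

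With $m_0$ strictly positive and a small constant step, this is Theorem 5.1 of [2]. With general $m_0$, it answers the question left open there; we know of no earlier answer. Reachability is needed, since the parameters at other states never change. Unbounded step sequences, which [3] allows when $m_0$ is strictly positive, are not covered here. Neither of our theorems gives a rate, so both are consistent with the long plateaus exhibited in [1].

## 5. Appendix

The case made in [1] for an exploratory performance measure rests on its Theorem 5.4, which says that small advantages imply near-optimality. This follows from (4.2) in one line, and we claim no novelty for the argument.

Let $T=1/(1-\gamma)$ be the horizon. Let $\nu$ be a state-action distribution with least entry $\nu_0>0$, and put $\langle A,A\rangle_\nu=\sum_{s,a}\nu(s,a)A_\pi(s,a)^2$. Taking $\pi'$ optimal in (4.2),
$$0\le J^*(x)-J_\pi(x)\le T\max_{s,a}A_\pi(s,a)\le T\sqrt{\frac{\langle A,A\rangle_\nu}{\nu_0}}.$$
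The inequality is unchanged if values and advantages are both scaled by $1-\gamma$, as they are in [1].

The statement in [1] has $\sqrt T$ in place of $T$, although its own argument yields $T$. The smaller factor is false in general. With one state, two actions of rewards $0$ and $1$, and uniform $\pi$ and $\nu$, it would give $T/2\le\sqrt{T/2}$, which fails for $T>2$.
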